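# Polylogarithmic Communication in Adversarial MDPs via Prepaid Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic adversarial Markov decision processes (AMDPs) with unknown transitions in which every state is run by a separate agent. An agent observes only its own visits, its own actions and the total cost of the episodes in which it takes part. We ask how many messages the agents must exchange in order to learn. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, our algorithm has regret $\widetilde O(H^{9/2}\sqrt{SAK})$ with high probability, even against an adaptive adversary, and sends $\widetilde O(H^3SA)$ messages in the entire run. A message has no content and travels one step back along the trajectory. The regret is thus optimal in $S$, $A$ and $K$ up to logarithms, with communication polylogarithmic in $K$, whereas earlier algorithms exchange at least of order $\sqrt K$ messages. We also prove that the linear dependence on $S$ is necessary: with $S/(16H)$ messages, even broadcasts of unlimited length, the regret can be $\Omega(\min\{K,\sqrt{A^HK}\})$.

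## 1 Introduction

In an adversarial Markov decision process (AMDP), the transition kernel is fixed and an adversary chooses the costs of each episode (Even-Dar et al., 2009). The learner's regret over $K$ episodes is its excess cost relative to the best single policy. We consider unknown transitions and *aggregate* feedback, which reveals one number per episode, its total cost.

With unknown transitions and per-step bandit feedback, Jin et al. (2020) obtained $\sqrt K$ regret, Kulkarni et al. (2026) obtained the $\sqrt{SAK}$ rate, and Li and Tsuchiya (2026) and Zhang (2026) gave near-minimax bounds. Aggregate feedback was treated by Lancewicki and Mansour (2025). All of these learners are centralized and see entire trajectories.

Levy et al. (2026) showed that much of this information is unnecessary. In their algorithm SN-PO there is no transition model, and each state normalizes its observations by its own visit count. Only optimism still ties the states together: a state must be told how the later states of each trajectory discounted its return. This suggests a question. *If every state is a separate agent, how much must the agents tell each other?*

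Synchronizing a central learner a few times does not answer it. Against adversarial costs, a learner that changes its decision only $n$ times has regret $\Omega(K/n)$, already with two experts (Altschuler and Talwar, 2018). The agents must therefore keep changing their policies between messages, and with their policies they change which states are starved of visits. In this work we show that polylogarithmically many messages per state-action pair nevertheless suffice, and that nearly one message per state is necessary.

**Table 1.** Regret and total communication under aggregate feedback. Entries marked † show only the dependence on $K$. The message count for SN-PO-Agg is ours (Appendix A).

| Algorithm | Regret | Communication |
|---|---|---|
| Lancewicki and Mansour (2025) | $\widetilde O(H^2S\sqrt{AK}+HS^3A)$ | centralized |
| Hou (2024), deterministic trees only | $O(K^{H/(H+1)})$ † | one real number per step |
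| SN-PO-Agg (Levy et al., 2026) | $\widetilde O(H^{11/4}\sqrt{SAK})$ | $\widetilde\Theta(\sqrt K)$ messages † |
| **Prepaid-PO (this paper)** | $\widetilde O(H^{9/2}\sqrt{SAK})$ | $\widetilde O(H^3SA)$ empty messages |
| **Lower bound (this paper)** | $\Omega(\min\{K,\sqrt{A^HK}\})$ | at most $S/(16H)$ arbitrary messages |

**Contributions.**

- **Polylogarithmic communication.** Prepaid-PO attains the $\sqrt{SAK}$ rate with $\widetilde O(H^3SA)$ messages (Theorem 3.1). To our knowledge it is the first algorithm for general AMDPs with $\mathrm{poly}(S,A,H)\sqrt K$ regret and $K^{o(1)}$ communication between states. No agent ever learns which state preceded or followed it.
- **A lower bound that matches in $S$.** With at most $S/(16H)$ messages, the regret can be exponential in the horizon (Theorem 5.1). For two actions and logarithmic horizon, the two theorems place the threshold for efficient learning at $\widetilde\Theta(S)$ messages.
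- **A new technique.** An action receives its exploration bonus in advance, from an account that occasional messages refill. It never knows the bonus it needs in a given episode, yet its total bonus never falls behind the total needed (Lemma 4.5).

**Comparison with Levy et al. (2026).** We keep their plan: one learner per state, multiplicatively slow policies, visitation probabilities predicted from the previous period, and optimism for whatever is too rare to estimate. Their optimism is recomputed along every trajectory, whereas ours is settled only in total. We also replace their blocks by a fading memory of the last observed cost. Its error telescopes, so the analysis covers adaptive adversaries. The price is a worse exponent of $H$.

## 2 Problem Setting

The state space consists of nonempty layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, with $S$ states in total. The action set $\mathcal A$ has size $A\ge2$. A pair $x=(s,a)$ in layer $h<H$ leads to a state of layer $h+1$ drawn from an unknown distribution $p(\cdot\mid x)$. The analysis ignores states that no policy can reach.

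**Interaction protocol.** There is one agent per state. It knows $S,A,H,K$, a confidence level $\delta$, its layer and the index of the current episode. Let $\mathcal F_k$ describe everything that happens in the first $k$ episodes. Episode $k$ proceeds as follows.

1. The adversary chooses $c^k:\mathcal S\times\mathcal A\to[0,1]$, which may be any $\mathcal F_{k-1}$-measurable function.
2. Each agent $s$ chooses a distribution $\pi^k(\cdot\mid s)$ from its own past observations, and a trajectory is drawn from $p$ and $\pi^k$.
3. Each visited agent observes its own action and the total cost $C^k\in[0,H]$. The others observe only that they were not visited.
4. Each visited agent in a layer $h\ge2$ may send a *ping*, a message without content, to the agent visited in layer $h-1$. Neither learns the identity of the other.

The communication of a protocol is its total number of pings.

**Values, occupancies and regret.** Let $V^\pi(s;c)$ and $Q^\pi(s,a;c)$ be the expected costs-to-go of a Markov policy $\pi$. Let $q^\pi(s)$ and $q^\pi(s,a)=q^\pi(s)\pi(a\mid s)$ be its visitation probabilities. With $\pi^\star$ a best policy in hindsight,
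$$\mathrm{Reg}_K=\sum_{k=1}^K\bigl(V^{\pi^k}(s_1;c^k)-V^{\pi^\star}(s_1;c^k)\bigr).$$
We write $q^k=q^{\pi^k}$ and $q^\star=q^{\pi^\star}$. The symbols $V^k$ and $Q^k$ denote the values of $\pi^k$ for the **rescaled** cost $c^k/H$. The indicator that episode $k$ plays $x$ is $X^k(x)$. Finally, $u\in e^{\pm\alpha}v$ means $e^{-\alpha}v\le u\le e^\alpha v$, and $\widetilde O$ hides polylogarithmic factors.

## 3 Prepaid Policy Optimization

### 3.1 The Algorithm

**Intuition.** A rarely visited state learns slowly, and the comparator may visit it often. The usual remedy is a bonus for the actions that lead to it. Our agents, however, do not know where their actions lead. If an agent assumes the worst for each of its $A$ actions, the amount of exploration is multiplied by at least $A$ in every layer. If it is told about every exploratory play of its successors, about $\sqrt K$ messages are sent. We avoid both outcomes with three ideas.

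*Sampled reports.* Every play carries a *charge*, which covers its bonus and its estimation error. The charge is a *debt* of the preceding pair, which must receive as much bonus in total. An agent reports a charge $m$ with probability $m/\lambda$, where $\lambda$ is of order $\sqrt K$.

*Payment in advance.* Between pings a pair knows only an upper bound on its debt. It receives a fixed bonus per episode until this bound is covered. The rate is at least the fastest rate at which debt can grow, so the pair does not fall behind even if it never finishes paying.

*Separate accounts.* One unit of bonus costs the learner $q^k(x)$. Credit earned while $x$ is rare must therefore not be spent while $x$ is frequent, and we keep one account for each level of $q^k(x)$. Adjacent levels differ by a factor $e^{O(1/H)}$, so all layers together overpay by a constant factor.

**Table 2.** Parameters of Prepaid-PO.

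| Symbol | Value | Role |
|---|---|---|
| $J$ | $\log(40SAHK/\delta)$ | confidence |
| $\epsilon$ | $1/(16H)$ | relative precision |
| $W$ | $\lceil\sqrt{SAK/H}\rceil$ | period length |
| $M$ | $J/\epsilon^2$ | plays needed for a positive level |
| $\gamma$ | $1/(HW)$ | fading rate |
| $\eta$ | $1/(64H^3W)$ | step size |
| $\lambda$ | $2H^{3/2}\sqrt{K/(SA)}/J$ | charge represented by one ping |
| $n_0$ | $2J/\epsilon$ | advance, measured in pings |
| $\beta_h$ | $2(H-h)$ | bonus rate in layer $h$ |

**Periods and levels.** Episodes are grouped into periods of length $W$. Let $\mathcal R=\{e^{-i\epsilon}:i=0,1,\dots\}\cap[1/W,1]$. Suppose that $x$ was played $N$ times in the period before that of episode $k$, with $N=0$ during the first period. If $N<M$, the *level* of $x$ is $\rho^k(x)=0$. Otherwise $\rho^k(x)$ is the smallest element of $\mathcal R$ that is at least $N/W$.

**Accounts, bonuses and charges.** Consider the episodes before $k$ in which $x$ had level $\rho$. Let $B^k(x,\rho)$ be the total bonus of $x$ in these episodes. Let $P^k(x,\rho)$ be the number of them in which $x$ was played and its agent received a ping. For $x$ in layer $h$ and $\rho=\rho^k(x)$, the bonus and the charge are
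$$b^k(x)=\beta_h\,\mathbf 1\bigl\{\rho\,B^k(x,\rho)<e^{7\epsilon}\lambda\,(P^k(x,\rho)+n_0)\bigr\},\tag{1}$$
$$m^k(x)=b^k(x)+\min\{2,\,4\gamma/\rho\}.\tag{2}$$
At level $0$ the bonus is always paid and the minimum equals $2$.

**The fading memory.** Each pair remembers its last outcome and lets it decay. Starting from $y^1=0$,
$$y^{k+1}(x)=\frac{X^k(x)\,\bigl(C^k/H+\frac12\bigr)+\bigl(1-X^k(x)\bigr)\,y^k(x)}{1+\gamma}.\tag{3}$$
An outcome is held for about $1/q^k(x)$ episodes, which takes the place of an importance weight.

**Policy update.** Both $y^k$ and $b^k$ are known before episode $k$, and the agent plays
$$\pi^k(a\mid s)\propto\exp\Bigl(-\eta\sum_{j=1}^k\bigl(y^j(s,a)-b^j(s,a)\bigr)\Bigr).\tag{4}$$

> **Algorithm 1: Prepaid-PO, at a state $s$ of layer $h$**
>
> If $K<H^7J^2SA$, play uniformly and send nothing. Otherwise, in each episode $k$:
>
> 1. For each action $a$, compute the level, the bonus (1) and the charge (2) of $(s,a)$.
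> 2. Compute $\pi^k(\cdot\mid s)$ by (4).
> 3. If visited, play $a\sim\pi^k(\cdot\mid s)$ and, if $h\ge2$, send a ping with probability $m^k(s,a)/\lambda$.
> 4. Update the memories by (3). Add each action's bonus, and any ping received after playing it, to the account of its current level.

The probability in step 3 is valid, since $m^k\le2H\le\lambda$ when $K\ge H^7J^2SA$.

### 3.2 Regret Guarantee

**Theorem 3.1.** *For every AMDP as in Section 2, every adaptive adversary and every $\delta\in(0,1)$, Prepaid-PO satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}_K=O\bigl(H^{9/2}J\sqrt{SAK}\bigr)\qquad\text{and}\qquad\#\{\text{pings}\}=O\bigl(H^3J^2SA\bigr).$$

Even a centralized learner has regret $\Omega(H^{3/2}\sqrt{SAK})$ under aggregate feedback (Lancewicki and Mansour, 2025), so the dependence on $S$, $A$ and $K$ is optimal up to logarithms. Taking $\delta=1/(HK)$ gives both bounds in expectation. Each agent stores $O(AHJ)$ numbers and uses $O(A)$ time per episode.

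## 4 Analysis

The proof has three steps, and the lemmas are proved in Appendices B to E. If $K<H^7J^2SA$, the theorem follows from $\mathrm{Reg}_K\le HK$, so we assume otherwise. Appendix B defines an event $\mathcal E$ of probability at least $1-\delta$ on which all the required concentration bounds hold.

### 4.1 Regret Decomposition

Define the mean charge of a state and the debt of a pair by
$$\bar m^k(s)=\sum_a\pi^k(a\mid s)\,m^k(s,a),\qquad d^k(x)=\sum_{s'}p(s'\mid x)\,\bar m^k(s'),$$
with $d^k=0$ in the last layer. No agent can compute $d^k$. Given $\mathcal F_{k-1}$, the probability that $x$ is played and its agent is pinged in episode $k$ is $q^k(x)d^k(x)/\lambda$. Set
$$\Phi^k(s,a)=V^k(s)-Q^k(s,a)+b^k(s,a)-\bar m^k(s),\qquad T_h=\sum_{k=1}^K\sum_{x\in\mathcal S_h\times\mathcal A}q^k(x)\,m^k(x).$$

**Lemma 4.1 (Regret decomposition).** *On every sample path,*
$$\frac{\mathrm{Reg}_K}{H}=\sum_xq^\star(x)\sum_k\Phi^k(x)+\sum_xq^\star(x)\sum_k\bigl(d^k(x)-b^k(x)\bigr)+T_1.$$

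We call the three terms the local regret, the unpaid debt and the cost of optimism. The weights $q^\star(x)$ do not depend on $k$. Hence the bonus of a pair need not match its debt in any particular episode, and it suffices to match the totals.

### 4.2 Fading Memories under Drift

Let $\nu=2H^2\eta$, so that $\nu=\gamma/32=\epsilon/(2W)$.

**Lemma 4.2 (Drift and levels).** *Between consecutive episodes, each of $\pi^k(a\mid s)$, $q^k(s)$ and $q^k(s,a)$ changes by a factor in $e^{\pm\nu}$. Moreover, on $\mathcal E$:*

*(a) if $\rho^k(x)>0$, then $q^k(x)\in e^{\pm5\epsilon}\rho^k(x)$;*

*(b) if $\rho^k(x)=0$ and $k>W$, then $q^k(x)\le2M/W$.*

Define
$$Z^k(x)=\tfrac12+\mathbb E\bigl[C^k/H\mid\mathcal F_{k-1},\,X^k(x)=1\bigr]\in\bigl[\tfrac12,\tfrac32\bigr],\qquad\psi^k(x)=\frac{\gamma}{q^k(x)+\gamma}.$$
By the Markov property, $Z^k(s,a)-Q^k(s,a)$ does not depend on $a$. If nothing changed over time, the stationary mean of (3) would be $(1-\psi)Z$. The next lemma says that this remains true after summing over episodes, however the costs vary.

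**Lemma 4.3 (Fading memory).** *Fix a state $s$. Let $u^k=\pi^k(\cdot\mid s)$ for all $k$, or let $u^k$ be the point mass at one fixed action. On $\mathcal E$, with all vectors evaluated at $s$,*
$$\Bigl|\sum_k\bigl\langle u^k,\,y^k-(1-\psi^k)Z^k\bigr\rangle\Bigr|\le\frac12\sum_k\langle u^k,\psi^k\rangle+\frac{12J}{\gamma}.$$

### 4.3 Local Regret, Debt and Cost of Optimism

For the comparator, the offset $\frac12$ in (3) absorbs the error of Lemma 4.3. For the learner, the second term of (2) does.

**Lemma 4.4 (Local regret).** *On $\mathcal E$, every pair satisfies $\sum_k\Phi^k(x)\le88H^3WJ$.*

The next two lemmas show that rule (1) pays enough, and that it does not pay much more.

**Lemma 4.5 (Solvency).** *On $\mathcal E$, every pair satisfies $\sum_kb^k(x)\ge\sum_kd^k(x)$.*

**Lemma 4.6 (Cost of optimism).** *Let $\Pi_h$ be the number of pings sent by layer $h$, and put $T_{H+1}=0$. On $\mathcal E$, for every $h$, we have $\Pi_h\le e^\epsilon T_h/\lambda+J/\epsilon$ and*
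$$T_h\le e^{13\epsilon}\,T_{h+1}+2HW+O\Bigl(|\mathcal S_h|\,A\,\Bigl(\frac{H^3JK}{W}+\lambda H^2J^2\Bigr)\Bigr).$$

**Proof of Theorem 3.1.** Work on $\mathcal E$ and let $\Gamma=H^{7/2}J\sqrt{SAK}$. Since $e^{13\epsilon H}\le e$, unrolling Lemma 4.6 gives, for every $h$,
$$T_h=O\bigl(H^2W+SAH^3JK/W+\lambda SAH^2J^2\bigr)=O(\Gamma).$$
Since $\sum_xq^\star(x)=H$, Lemmas 4.1, 4.4 and 4.5 yield
$$\mathrm{Reg}_K/H\le88H^4WJ+T_1=O(\Gamma).$$
Finally, $\sum_h\Pi_h=O(H\Gamma/\lambda+H^2J)=O(H^3J^2SA)$. ∎

## 5 Lower Bound on Communication

The lower bound holds in a more generous model. In a *broadcast protocol* the agents share randomness, all of them are told $C^k$ after every episode, and a visited agent sees the trajectory up to its own state. Any agent may at any time send a message of any length to all the others, and this counts as one message. The expected regret is $\mathbb E\sum_kC^k-\min_\pi\sum_kV^\pi(s_1;c^k)$.

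**Theorem 5.1.** *Let $A\ge2$, $t\ge0$ and $L\ge1$ be integers, let $H=t+L$, and suppose that $A^H\ge64$. There is a family of deterministic AMDPs with horizon $H$, oblivious costs and a common state space of size $A^t\le S\le2LA^t$ with the following property. If a broadcast protocol sends at most $S/(16H)$ messages in expectation on every member of the family, then on some member its expected regret is at least*
$$\tfrac1{256}\min\bigl\{K,\ \sqrt{A^HK}\bigr\}.$$

The instances consist of $A^t$ combination locks of length $L$. An agent inside a lock cannot tell which of its actions is correct unless a later agent of that lock speaks. With few messages most locks stay silent, and a silent lock is opened no more often than by guessing. Appendix F gives the proof.

To see the threshold, take $A=2$, $L=ct$ for a fixed integer $c\ge1$, and $K=2^H$. Then $H$ and $\log K$ are $\Theta(\log S)$. Some $\Omega(S/\log S)$ broadcasts leave the regret linear in $K$. In contrast, $O(S\log^5S)$ pings reduce it to $\widetilde O(\sqrt{SK})=\widetilde O(K^{1/2+1/(2c+2)})$.

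## 6 Discussion

The communication needed to learn an AMDP state by state is governed by the size of the MDP and hardly at all by the number of episodes. Our upper and lower bounds on the number of messages agree in $S$, but they differ by a factor $AH^4J^2$. We do not know whether the factor $A$, or any growth with $K$, is necessary. The exponent $9/2$ in the regret is larger than that of centralized algorithms, partly because levels are estimated to relative precision $1/H$. Finally, the model assumes a common episode counter, and it assumes that the environment gives the total cost to the visited agents. This feedback is not counted as communication.

## Appendix A. Additional Related Work

**One learner per state.** Hou (2024) studies our feedback model on trees with deterministic transitions, where each parent passes its child the exact probability of being reached. Kash et al. (2024) place independent bandit learners at the states of a discounted MDP. They need no messages, but their reward distributions are fixed and every policy is assumed to visit every state often. Kao et al. (2022) study hierarchies with stochastic rewards and no communication, in which a leader's bonus dominates the regret bound of its follower. Their bound for deep hierarchies is exponential in the depth, as is the size of their model.

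**Messages in SN-PO-Agg.** Levy et al. (2026) do not count messages. Their aggregate-feedback algorithm can be distributed by transmitting only the survival coins that fail. For fixed $S,A,H$, a state with visitation probability $q$ uses blocks of length $\widetilde\Theta(1/q)$, and its coin fails with probability $\widetilde\Theta(1/(q\sqrt K))$. This gives the count $\widetilde\Theta(\sqrt K)$ in Table 1.

**Techniques.** Weighting an observation by a waiting time is geometric resampling (Neu and Bartók, 2016). Kulkarni et al. (2026) apply it to future episodes, with a rejection step that needs the likelihood ratio of the trajectory. Rule (3) omits that step. Its fading acts as implicit exploration (Neu, 2015) and resembles the recency bonus of Sutton (1990). The cancellation of the cost incurred before a state is due to Lancewicki and Mansour (2025), and maximal optimism at rare pairs goes back to Brafman and Tennenholtz (2002).

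Losing a factor $1+O(1/H)$ per layer is the idea behind dilated bonuses (Luo et al., 2021). The closest antecedent of our accounts is the amortized bonus of Jin et al. (2023), which is paid at the maximal rate within each dyadic occupancy level until a known corruption budget is used up. Our budgets are unknown, are generated by the bonuses of the next layer, and are learned from pings. Tracking a count by sampled reports is standard in distributed monitoring (Huang et al., 2012). The lower bound combines classical combination locks with the change of measure of Auer et al. (2002).

## Appendix B. Concentration and the Good Event

Write $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_{k-1}]$. Let $(\xi_k)$ be martingale differences, and let $\alpha>0$ satisfy $\alpha|\xi_k|\le1$. With probability at least $1-2e^{-J}$, for all $n$,
$$\Bigl|\sum_{k\le n}\xi_k\Bigr|\le\alpha\sum_{k\le n}\mathbb E_k\xi_k^2+\frac J\alpha.\tag{5}$$
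This is a form of Freedman's inequality. Indeed, $e^z\le1+z+z^2$ for $|z|\le1$, so $\exp(\pm\alpha\sum\xi_k-\alpha^2\sum\mathbb E_k\xi_k^2)$ is a supermartingale, and Ville's inequality applies. For adapted indicators $I_k$ with $\mu_k=\mathbb E_kI_k$, the choice $\alpha=\epsilon$ gives, for all $n$,
$$\Bigl|\sum_{k\le n}(I_k-\mu_k)\Bigr|\le\epsilon\sum_{k\le n}\mu_k+\frac J\epsilon.\tag{6}$$

Let $\mathcal E$ be the event that all of the following hold.

- **(E1)** Inequality (5), with $\alpha=\gamma/9$, for the $S(A+1)$ sequences defined in (8) below.
- **(E2)** Inequality (6) for the plays of each pair within each period.
- **(E3)** Inequality (6), for each pair $x$ and each $\rho\in\mathcal R$, for the indicator that $\rho^k(x)=\rho$, that $x$ is played and that its agent is pinged.
- **(E4)** Inequality (6) for the pings sent by each layer.

Since $K\ge SA$, we have $W\le K$. Hence $|\mathcal R|\le1+16H\log K\le\min\{16HK,\,17HJ\}$. The list therefore contains at most $20SAHK$ sequences, and $\mathbb P(\mathcal E)\ge1-\delta$.

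## Appendix C. Proof of the Regret Decomposition

**Proof of Lemma 4.1.** The performance difference lemma (Kakade and Langford, 2002) states that
$$\frac{V^{\pi^k}(s_1;c^k)-V^{\pi^\star}(s_1;c^k)}{H}=\sum_{s,a}q^\star(s,a)\bigl(V^k(s)-Q^k(s,a)\bigr).$$
It holds for every pair of policies, so it also applies to the random $\pi^\star$. The flow equations $\sum_xq^\star(x)p(s'\mid x)=q^\star(s')$, valid for $s'\ne s_1$, give
$$\sum_sq^\star(s)\,\bar m^k(s)=\bar m^k(s_1)+\sum_xq^\star(x)\,d^k(x).$$
Substitute $V^k-Q^k=\Phi^k-b^k+\bar m^k$ into the first identity, apply the second, and sum over $k$. The lemma follows because $T_1=\sum_k\bar m^k(s_1)$. ∎

## Appendix D. Policy Drift, Memories and Local Regret

**Proof of Lemma 4.2.** The losses $y^k-b^k$ lie in $[-2(H-1),\frac32]$, an interval of length less than $2H$. By (4), each action probability therefore changes by a factor in $e^{\pm2H\eta}$ per episode. A visitation probability is a fixed nonnegative combination of products of at most $H$ action probabilities, so it changes by a factor in $e^{\pm\nu}$.

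Let $k>W$. Let $N$ be the number of plays of $x$ in the previous period, and let $\mu$ be the sum of $q^j(x)$ over that period. All episodes of that period are within $2W$ of $k$, and $2W\nu=\epsilon$. Hence $q^k(x)\in e^{\pm\epsilon}\mu/W$. By (E2), $|N-\mu|\le\epsilon\mu+\epsilon M$. We also use $(1+\epsilon)/(1-\epsilon)\le e^{3\epsilon}$.

If $N\ge M$, then $|N-\mu|\le\epsilon(\mu+N)$, so $\mu\in e^{\pm3\epsilon}N$. Rounding $N/W$ to a level costs another factor $e^{\epsilon}$, which proves (a). If $N<M$, then $\mu\le e^{3\epsilon}M$, so $q^k(x)\le e^{4\epsilon}M/W\le2M/W$, which proves (b). ∎

**Proof of Lemma 4.3.** We suppress $s$ and write $q^k(a)=q^k(s,a)$. Put
$$\phi^k(a)=\frac{u^k(a)}{q^k(a)+\gamma},\qquad\Psi_k=\langle u^k,\psi^k\rangle=\gamma\sum_a\phi^k(a)\le1.$$
If $u^k$ is the policy, then $\phi^k(a)=1/\bigl(q^k(s)+\gamma/\pi^k(a\mid s)\bigr)$. For both choices of $u^k$, Lemma 4.2 thus gives $\phi^{k-1}(a)\in e^{\pm\nu}\phi^k(a)$, and so $|\phi^k(a)-\phi^{k-1}(a)|\le2\nu\phi^k(a)$.

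Let $U^k(a)=X^k(a)\bigl(C^k/H+\frac12-y^k(a)\bigr)$. Rule (3) says that $U^k=(1+\gamma)y^{k+1}-y^k$. Also, $\mathbb E_kU^k=q^k(Z^k-y^k)$. Together these give, coordinatewise,
$$(q^k+\gamma)\,y^k-q^kZ^k=(1+\gamma)(y^k-y^{k+1})+(U^k-\mathbb E_kU^k).\tag{7}$$
Take the inner product of (7) with $\phi^k$. The left side becomes $\langle u^k,y^k-(1-\psi^k)Z^k\rangle$, the summand of the lemma. We bound the two terms on the right.

*The telescoping term.* Since $y^1=0$, summation by parts gives
$$\sum_{k=1}^K\langle\phi^k,y^k-y^{k+1}\rangle=\sum_{k=2}^K\langle\phi^k-\phi^{k-1},y^k\rangle-\langle\phi^K,y^{K+1}\rangle.$$
We have $0\le y^k\le\frac32$ and $1+\gamma\le2$. The contribution of this term therefore has absolute value at most
$$\frac{6\nu}{\gamma}\sum_k\Psi_k+\frac3\gamma\le\frac14\sum_k\Psi_k+\frac3\gamma.$$

*The martingale term.* Let
$$\xi_k=\langle\phi^k,\,U^k-\mathbb E_kU^k\rangle.\tag{8}$$
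These are martingale differences, because $\phi^k$ is $\mathcal F_{k-1}$-measurable. At most one coordinate of $U^k$ is nonzero, and its absolute value is at most $\frac32$. Hence $|\xi_k|\le3/\gamma$ and
$$\mathbb E_k\xi_k^2\le\frac94\sum_aq^k(a)\,\phi^k(a)^2\le\frac{9\Psi_k}{4\gamma}.$$
By (E1), $|\sum_k\xi_k|\le\frac14\sum_k\Psi_k+9J/\gamma$. Adding the two bounds and using $J\ge1$ proves the lemma. ∎

**Proof of Lemma 4.4.** Fix $(s,a)$ and suppress $s$. Let $\ell^k=y^k-b^k$ and $\Sigma_k=\sum_{a'}\exp\bigl(-\eta\sum_{j\le k}\ell^j(a')\bigr)$. By (4) and Jensen's inequality,
$$\Sigma_{k-1}/\Sigma_k=\langle\pi^k,e^{\eta\ell^k}\rangle\ge e^{\eta\langle\pi^k,\ell^k\rangle}.$$
Multiplying over $k$, with $\Sigma_0=A$ and $\Sigma_K\ge\exp(-\eta\sum_k\ell^k(a))$, gives
$$\sum_k\langle\pi^k,y^k-b^k\rangle\le\sum_k\bigl(y^k(a)-b^k(a)\bigr)+\frac{\log A}{\eta}.$$
Now apply Lemma 4.3 twice. For the policy, $Z^k\le\frac32$ gives
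$$\sum_k\langle\pi^k,Z^k\rangle\le\sum_k\langle\pi^k,y^k+2\psi^k\rangle+\frac{12J}\gamma.$$
For the point mass at $a$, $Z^k\ge\frac12$ gives
$$\sum_ky^k(a)\le\sum_kZ^k(a)+\frac{12J}\gamma.$$
We have $\langle\pi^k,Z^k\rangle-Z^k(a)=V^k(s)-Q^k(s,a)$. The last three inequalities therefore imply
$$\sum_k\Bigl(V^k(s)-Q^k(s,a)+b^k(a)-\langle\pi^k,b^k+2\psi^k\rangle\Bigr)\le\frac{\log A}\eta+\frac{24J}\gamma\le88H^3WJ.$$
It remains to check that $b^k+2\psi^k\le m^k$. We always have $2\psi^k\le2$. At a level $\rho>0$, Lemma 4.2(a) gives $q^k\ge\rho/2$, so also $2\psi^k\le4\gamma/\rho$. ∎

## Appendix E. Solvency and Cost of Optimism

**Proof of Lemma 4.5.** The last layer has no debt, so let $x$ lie in a layer $h<H$. By (2),
$$d^k(x)\le\beta_{h+1}+2=\beta_h.\tag{9}$$
Fix $\rho\in\mathcal R\cup\{0\}$, and write $B^k=B^k(x,\rho)$ and $P^k=P^k(x,\rho)$. Let $D^k$ be the sum of $d^j(x)$ over the episodes $j<k$ with $\rho^j(x)=\rho$. We prove by induction that $B^k\ge D^k$ for all $k\le K+1$. Both sides start at zero, and neither changes in an episode with $\rho^k(x)\ne\rho$. So suppose that $\rho^k(x)=\rho$.

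If the bonus is paid, then $B$ grows by $\beta_h$, and by (9) $D$ grows by no more.

If the bonus is not paid, then $\rho>0$ and $\rho B^k\ge e^{7\epsilon}\lambda(P^k+n_0)$. By Lemma 4.2(a),
$$\mu:=\sum_{j\le k:\ \rho^j(x)=\rho}\frac{q^j(x)\,d^j(x)}{\lambda}\ \ge\ \frac{e^{-5\epsilon}\rho\,D^{k+1}}{\lambda}.$$
By (E3) and $P^{k+1}\le P^k+1$,
$$(1-\epsilon)\mu\le P^{k+1}+J/\epsilon\le P^k+n_0.$$
Since $1/(1-\epsilon)\le e^{2\epsilon}$, we obtain
$$\rho D^{k+1}\le e^{7\epsilon}\lambda(P^k+n_0)\le\rho B^k=\rho B^{k+1}.$$
This completes the induction. Summing $B^{K+1}\ge D^{K+1}$ over $\rho$ proves the lemma. ∎

**Proof of Lemma 4.6.** A layer $h\ge2$ sends a ping in episode $k$ with conditional probability $\sum_{x\in\mathcal S_h\times\mathcal A}q^k(x)m^k(x)/\lambda$. Thus (E4) gives the bound on $\Pi_h$. The bound is trivial for $\Pi_1=0$ and for $\Pi_{H+1}:=0$.

We split $T_h$ into four parts.

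1. *The first period.* Since $m^k\le2H$, it contributes at most $2HW$.
2. *Level zero in later periods.* By Lemma 4.2(b), each pair contributes at most $4HM/W$ per episode.
3. *The second term of (2) at positive levels.* By Lemma 4.2(a), $q^k\le2\rho$, so each pair contributes at most $8\gamma$ per episode.
4. *Bonuses at positive levels.* By Lemma 4.2(a), they contribute at most $e^{5\epsilon}\sum_x\sum_{\rho\in\mathcal R}\rho\,B^{K+1}(x,\rho)$, where $x$ ranges over layer $h$.

To bound part 4, consider the last episode in which the account $(x,\rho)$ paid a bonus, if there is one. The test in (1) held in that episode. The payment increased $\rho B$ by at most $2H\le\lambda$, and $P$ never decreases. Hence
$$\rho\,B^{K+1}(x,\rho)\le e^{7\epsilon}\lambda\,\bigl(P^{K+1}(x,\rho)+n_0+1\bigr).$$
Every ping of layer $h+1$ is credited to exactly one account of layer $h$. Part 4 is therefore at most
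$$e^{12\epsilon}\lambda\bigl(\Pi_{h+1}+|\mathcal S_h|A|\mathcal R|(n_0+1)\bigr)\le e^{13\epsilon}T_{h+1}+e^{12\epsilon}\lambda\bigl(J/\epsilon+|\mathcal S_h|A|\mathcal R|(n_0+1)\bigr).$$
The claim follows from $|\mathcal R|\le17HJ$, $n_0=32HJ$, $M=256H^2J$ and $\gamma\le1/W$. ∎

## Appendix F. Proof of the Lower Bound

**The instances.** The first $t$ layers form a complete $A$-ary tree, whose $G=A^t$ action sequences lead to the entrances of $G$ disjoint locks. Lock $i$ has good states $g_{i,1},\dots,g_{i,L}$, bad states $f_{i,2},\dots,f_{i,L}$ and a code $z_i\in\mathcal A^L$. Its entrance is $g_{i,1}$. For $j<L$, the action $z_{i,j}$ leads from $g_{i,j}$ to $g_{i,j+1}$. Every other action at $g_{i,j}$, and every action at $f_{i,j}$, leads to $f_{i,j+1}$.

The number of states satisfies $G\le S\le G+G(2L-1)=2LG$. The protocol therefore sends at most $G/8$ messages in expectation.

An episode *opens* lock $i$ if it plays $z_{i,L}$ at $g_{i,L}$. All code symbols are drawn independently and uniformly, and costs vanish outside the last layer. Under $\mathbb P_0$, all last-layer pairs have the same cost in episode $k$, an independent fair bit. Under $\mathbb P_i$, the pair $(g_{i,L},z_{i,L})$ instead has independent Bernoulli costs of mean $\frac12-\Delta$. All costs are drawn before the first episode.

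Let $N_i$ be the number of episodes that enter lock $i$, and let $O_i$ be the number that open it. Set
$$\bar N=\frac{4K}{G},\qquad\tau=\frac{8\bar N}{A^L}=\frac{32K}{A^H}\le\frac K2,\qquad\Delta=\min\Bigl\{\frac12,\frac1{\sqrt{32\tau}}\Bigr\}.$$

**Step 1 (A silent lock is rarely opened).** Fix $i$ and work under $\mathbb P_0$. Consider the *muted* run, which uses the same randomness but discards every message sent from lock $i$. Among the first $\lfloor\bar N\rfloor$ episodes of this run that enter lock $i$, let $R_j$ be the number that play $z_{i,1},\dots,z_{i,j}$. Then $R_0\le\bar N$.

Fix $j\ge1$, and condition on all randomness except $z_{i,j}$. Call an agent *early* if it lies outside lock $i$, or inside it at depth at most $j$. In the muted run, an early agent observes only the following:

- fair bits as total costs, whatever the trajectory;
- messages from agents outside lock $i$, who are early;
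- its own visits and the trajectories leading to them, which are determined by the actions of early agents and by transitions that do not involve $z_{i,j}$.

By induction over time, the actions of early agents do not depend on $z_{i,j}$. In particular, neither the $R_{j-1}$ counted visits to $g_{i,j}$ nor the actions taken in them depend on it. Since $z_{i,j}$ is uniform, $\mathbb E_0R_j=\mathbb E_0R_{j-1}/A$.

It follows that $\mathbb E_0R_L\le\tau/8$, and so $\mathbb P_0(R_L>\tau)\le\frac18$. If lock $i$ sends nothing in the actual run, the two runs coincide. If in addition $N_i\le\bar N$, then $O_i=R_L$. Thus
$$\mathbb P_0(O_i>\tau)\le\mathbb P_0(\text{lock }i\text{ sends a message})+\mathbb P_0(N_i>\bar N)+\tfrac18.$$

**Step 2 (Choosing a lock).** Average this inequality over $i$. The message budget bounds the average of the first term by $\frac18$. Since $\sum_iN_i=K$, the average of the second is at most $\frac14$. Hence some lock $i$ has $\mathbb P_0(O_i\le\tau)\ge\frac12$.

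**Step 3 (Change of measure).** The interaction can be generated by reading the total cost of the $n$th opening of lock $i$ from position $n$ of a tape. The tape holds independent bits of mean $\frac12$ under $\mathbb P_0$ and of mean $\frac12-\Delta$ under $\mathbb P_i$. All other randomness has the same law under both measures.

The event $\{O_i\le\tau\}$ depends on the tape only through its first $\lfloor\tau\rfloor$ bits. The relative entropy of a biased bit with respect to a fair bit is at most $4\Delta^2$. By Pinsker's inequality,
$$\mathbb P_i(O_i\le\tau)\ge\tfrac12-\sqrt{2\tau\Delta^2}\ge\tfrac14.$$

Under $\mathbb P_i$, the expected regret against the policy that always opens lock $i$ is
$$\Delta\,\mathbb E_i[K-O_i]\ge\frac{\Delta K}{8}=\min\Bigl\{\frac K{16},\frac{\sqrt{A^HK}}{256}\Bigr\}.$$
Some fixed choice of the codes and costs has at least this expected regret, which proves Theorem 5.1. ∎
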